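# Convex Regularization Cannot Replace Sampling in High-Dimensional Adversarial Lipschitz Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the Euclidean unit ball of $\mathbb R^d$, the algorithm of Maillard and Munos has regret $O(\sqrt{dT\ln(d\lambda T)})$ against $[0,1]$-valued $\lambda$-Lipschitz rewards ($\lambda\ge1$), provided that it can sample from a Gibbs distribution. We show that the logarithmic dependence on $\lambda$ is lost when sampling is replaced by exact global optimization. Our optimizer accepts any nonnegative combination of past rewards, any convex regularizer and any convex constraint, and breaks ties lexicographically. A learner that accesses the rewards only through $Q$ such calls per round has worst-case regret $\Omega(\min\{T,\lambda\sqrt{dT}\})$ whenever $d\le T\le c\,d^2/\ln(QT)$, for a universal $c>0$. The same bound holds up to a factor $T^{o(1)}$ for every horizon $T\ge d$ polynomial in $d$, with $Q\le\exp(d^{1-\delta})$ for fixed $\delta>0$. One linearly perturbed call per round attains this rate. The proof rests on a volume inequality for convex sets that graze a ball.

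## Introduction

Let $\Theta$ be the Euclidean unit ball of $\mathbb R^d$. An adversary fixes $\lambda$-Lipschitz reward functions $f_1,\dots,f_T:\Theta\to[0,1]$. In round $t$ the learner consults the earlier functions, picks $\theta_t\in\Theta$, and earns $f_t(\theta_t)$. With $F_t\stackrel{\rm def}{=}\sum_{s\le t}f_s$, its **cumulative regret** against $\theta$ is

$$R_T(\theta)\stackrel{\rm def}{=}F_T(\theta)-\sum_{t=1}^Tf_t(\theta_t).$$

The rewards need not be concave, so algorithms for this game delegate a hard computation to a subroutine. We study how the achievable regret depends on that subroutine.

**Previous results.** The ALF algorithm of Maillard and Munos [1] draws $\theta_t$ from the density $p_t\propto\exp(\eta F_{t-1})$; see also [2]. The ball satisfies their geometric assumption with $\kappa=2$. For $\lambda\ge1$ and a tuned $\eta$, their Theorem 1 gives

$$\sup_\theta\mathbb ER_T(\theta)=O\big(\sqrt{dT\ln(d\lambda T)}\big).\tag{1}$$

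Later work replaces the sampler by an optimizer. Hazan and Koren [3] proved that an optimizer of the unperturbed cumulative reward does not suffice for efficient learning. Agarwal, Gonen and Hazan [4] showed that this obstruction disappears if the learner may add a linear term, as in follow-the-perturbed-leader [5]. Suggala and Netrapalli [6] sharpened the analysis, obtaining $O(\lambda d^{3/2}\sqrt T)$ in our setting, and [7] adapts the method to curvature. Other structured perturbations are studied in [8].

Recent lower bounds for projection-free learning [9–11] concern convex losses, with an oracle for the domain. Talwar [12] separates sampling from optimization for a single function. We know of no published lower bound that excludes (1) for a learner whose optimizer accepts convex regularizers.

**Motivations:** The bound of [6] is linear in $\lambda$, whereas (1) is logarithmic. This matters for the neural networks considered in [1], whose Lipschitz constants can be large. It is natural to try to recover the logarithm with proximal steps, trust regions, mirror maps or branching on convex cells. These tools are much more informative than linear perturbations. A linear objective sees only the convex hull of the current leaders. A convex regularizer can find the leader nearest to any point, and a random affine constraint can filter the leaders much as a hash function does.

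**What we do:** Section 1 defines an oracle that includes all these operations. Theorem 1 shows that, for horizons $T\ge d$ polynomial in $d$ and at most $\exp(d^{1-\delta})$ calls per round, they improve on the rate $\min\{T,\lambda\sqrt{dT}\}$ by at most a factor $T^{o(1)}$. When $T\le c\,d^2/\ln(QT)$, they improve on it by at most a constant. Section 2 draws consequences for supervised learning and for the Monte-Carlo methods proposed in [1]. The proofs of the regret bounds are in the appendices.

## 1 Adversarial learning with a regularized optimization oracle

We write $B$ for the closed unit ball, $B(x,r)=x+rB$, and $|\cdot|$ for volume.

### 1.1 The oracle and the lower bound

**Definition 1.** *A call in round $t$ consists of weights $w_1,\dots,w_{t-1}\ge0$ and a proper lower semicontinuous convex function $\psi:\Theta\to\mathbb R\cup\{+\infty\}$. The oracle returns the maximum value and the lexicographically largest maximizer of*

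$$\theta\mapsto\sum_{s<t}w_sf_s(\theta)-\psi(\theta).$$

Infinite values of $\psi$ express convex constraints. Constraining $\theta$ to a single point evaluates any past reward there, so both oracles of [4] are special cases. Some tie-breaking rule has to be fixed, since the choice among ties could otherwise encode future rewards.

A *$Q$-call learner* makes at most $Q$ adaptive calls per round. It observes the answers and its own rewards, and has no other access to the functions. It may use any measurable randomized strategy, with unlimited memory and computation. Let $V(d,T,\lambda,Q)$ be the infimum over such learners of the worst case, over reward sequences, of $\sup_\theta\mathbb ER_T(\theta)$.

**Theorem 1.** *(Lower bound) For every integer $k\ge1$ there is a constant $C_k$ with the following property. If $d\ge3$, $Q\ge1$, $\lambda>0$ and*

$$d\le T\le d\Big(\frac{d}{C_k\ln(QT)}\Big)^k,\tag{2}$$

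*then*

$$V(d,T,\lambda,Q)\ge\frac14\min\Big\{T,\ \lambda\sqrt{dT}\,\exp\big(-C_k(\ln T)^{1-1/k}\big)\Big\}.$$

Appendix A contains the proof. For $k=1$ the exponential factor is a universal constant. To certify tightness we record a Euclidean version of the bound of [6], proved in Appendix B.

**Proposition 1.** *For all $d$, $T$ and $\lambda$, follow-the-perturbed-leader with a Gaussian linear perturbation gives $V(d,T,\lambda,1)\le\min\{T,5\lambda\sqrt{dT}\}$.*

**Corollary 1.** *(i) If $3\le d\le T\le d^2/(C_1\ln(QT))$, then $V$ equals $\min\{T,\lambda\sqrt{dT}\}$ up to universal constants.*

*(ii) Fix $b\ge1$ and $\delta\in(0,1)$. As $d\to\infty$, uniformly over $\lambda>0$, $d\le T\le d^b$ and $1\le Q\le\exp(d^{1-\delta})$,*

$$\tfrac14\min\{T,\lambda\sqrt d\,T^{1/2-o(1)}\}\le V\le\min\{T,5\lambda\sqrt{dT}\}.$$

*Proof.* Take $k=1$ for (i) and $k=\lceil2b/\delta\rceil$ for (ii). In the second case $d/(C_k\ln(QT))\ge d^{\delta/2}$ for large $d$, so (2) holds. ∎

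*Remark 1.* The theorem needs both convexity and a bound on $Q$. For $\lambda\ge1$, exponential weights on a net of mesh $1/(\lambda\sqrt T)$ attains (1), and can be run with $(3\lambda\sqrt T)^d$ evaluations per round. If non-convex $\psi$ were allowed, one call would suffice: let $-\psi$ be independent scaled Gumbel noise on the net and $-\infty$ elsewhere.

### 1.2 Convex sets that graze a ball

**Definition 2.** *For a bounded convex set $K$ and $r>0$, let $\mathcal N(K,r)\stackrel{\rm def}{=}|K+rB|/|rB|$, with $\mathcal N(\emptyset,r)=0$.*

This is a volumetric covering number. The next lemma considers a set of dimension at least $\gamma d$, as measured by $\mathcal N$, and a ball chosen uniformly among those of radius $r$ that meet it. With probability at least $1/\Gamma$, their intersection keeps a comparable dimension below scale $\varepsilon r$.

**Lemma 1.** *Let $K$ be a compact convex subset of a ball of radius $R$. Suppose that $0<r<R$, $\gamma>0$ and $\mathcal N(K,r)\ge2^d(R/r)^{\gamma d}$. Let $\varepsilon,s\in(0,1]$ and $\Gamma\ge(8/\gamma)e^{\varepsilon^2d/2}$. Then the set of $x\in K+rB$ such that*

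$$\mathcal N\big(K\cap B(x,r),\ s\varepsilon r/2\big)\ge s^{-\gamma d/2}/\Gamma$$

*has volume at least $|K+rB|/\Gamma$.*

The exponent in $\Gamma$ is quadratic in $\varepsilon$, with no smoothness assumption on $K$. This produces the sharp power of $\lambda$ in Theorem 1.

### 1.3 The adversary

Figure 1 describes a random reward sequence. As in [3], the rewarded sets are nested, and the optimizer is led to reveal only leaders that will soon disappear. Within an epoch we use the halving adversary of [13]. The remaining task is to conceal the later epochs from every convex set.

Each ball of the construction contains $G$ generations of smaller balls, and each generation is $M$ times more numerous than the next. Numbers alone do not conceal a later ball, because it is still intact while the current balls have lost most of their contents. Lemma 1 shows that a sufficiently large convex set barely notices this loss. The resulting advantage for an intact ball is about $e^{d/(2G)}$, which $M\approx e^{d/G}$ outweighs.

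---

**Parameters.** Set $G=\lceil(T/d)^{1/k}\rceil$, $M=\lceil e^{d/G}\rceil$ and $L=(\ln T)^{1/k}$. Set

$$D_1=8L^{k-1},\qquad D_j=8L^{k+1-j}\quad(2\le j\le k+1),$$

$$\ell_1=2D_1,\qquad\ell_{j+1}=\ln(2\sqrt G)+16\,\ell_jD_{j+1}/D_j\quad(1\le j\le k).$$

Let $r_0=1$, and for $1\le j\le k+1$ let

$$r_j=e^{-\ell_j}r_{j-1},\qquad\nu_j=\Big(\frac{r_j}{2r_{j-1}}\Big)^d,\qquad N_j=\big\lceil e^{-D_jd}/\nu_j\big\rceil.$$

Finally let $\rho=r_{k+1}$ and $H=\min\{1,\lambda\rho\}$.

**(1) Tree.** The root has level $0$. For $1\le j\le k$ and $1\le g\le G$, each node of level $j-1$ has $N_jM^{G-g}$ children of *generation* $g$. Each node of level $k$ has $N_{k+1}$ children, which are leaves.

**(2) Positions.** The root has center $0$. A node $v$ of level $j$ with parent $u$ has center $x_v=x_u+U_v$, where the displacements $U_v$ are independent and $U_v$ is uniform in $2r_{j-1}B$. Define *plateaus* by $P_{\rm root}=\Theta$ and $P_v=P_u\cap B(x_v,r_j)$.

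**(3) Lifetimes.** Cut time into epochs of $d$ rounds, indexed by $\{1,\dots,G\}^k$ in lexicographic order. The game stops at round $T\le dG^k$. The epoch of a leaf is the sequence of generations of its ancestors. A leaf is alive before its epoch and dead after it. At the start of each round of its epoch it tosses an independent fair coin, and on tails it dies permanently. It is *durable* if all $d$ of its coins are heads.

**(4) Rewards.** A leaf $z$ is *isolated* if $P_z$ is nonempty and at distance more than $2\rho$ from the plateau of every other leaf. Set

$$f_t(\theta)=\sum_{z\text{ isolated and alive in round }t}H\Big(1-\frac{\operatorname{dist}(\theta,P_z)}{\rho}\Big)_+.$$

**Fig. 1.** The adversary of Theorem 1

---

The bumps in step (4) have disjoint supports. Hence $f_t$ takes values in $[0,1]$ and is Lipschitz with constant $H/\rho\le\lambda$.

## 2 Applications to learning problems

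### 2.1 Online regression and classification

The adversary fits the supervised settings of [1]. Take inputs $x_t=t$ and outputs $y_t=1$. Use either the regression model $g_\theta(x_t)=f_t(\theta)$ with absolute loss, or the binary stochastic classifier $g_\theta(1|x_t)=f_t(\theta)$. Definition 1 then describes weighted empirical risk minimization on past examples, with any convex penalty or constraint.

Suppose that this is the only access to the model, and that $\lambda\ge1$ and $Q$ are polynomial in $d$. By Corollary 1(ii), the worst-case average regret is at least $1/4$ at every horizon $d\le T\le\lambda^2d^{1-o(1)}$. By (1), ALF falls below this level after $O(d\ln(d\lambda))$ rounds. This statement concerns black-box models, and gives no lower bound for a particular network architecture.

### 2.2 Monte-Carlo implementations

The MCMC and population Monte-Carlo methods of [1] consult the rewards by evaluating $F_{t-1}$ at chosen points, so they are $Q$-call learners. Adding regularized global optimization steps does not make them reliable samplers.

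**Corollary 2.** *Fix $\delta\in(0,1)$, let $T=d^2$ and $\lambda=d$, and tune $\eta$ as for (1). For large $d$, no learner with $Q\le\exp(d^{1-\delta})$ can ensure, for all reward sequences and all $t$, that the law of $\theta_t$ is within total variation distance $1/8$ of $p_t$.*

*Proof.* By (1), such a learner would have regret at most $T/8+O(d^{3/2}\sqrt{\ln d})<T/4$. Since $\lambda\sqrt{dT}=d^{5/2}$, Corollary 1(ii) gives $V\ge T/4$. ∎

## 3 Conclusion

For horizons $T\ge d$ polynomial in the dimension, the sampling step of ALF cannot be traded for $\exp(d^{1-\delta})$ convexly regularized optimizations per round while keeping its logarithmic dependence on $\lambda$. In this range, one linear perturbation per round is optimal up to a factor $T^{o(1)}$. It is optimal up to a constant when $T\le c\,d^2/\ln(QT)$. We do not know whether the factor $T^{o(1)}$ is needed at longer horizons, and we have not determined the rate at superpolynomial ones.

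## A Proof of Theorem 1 (lower bound)

### A.1 Proof of Lemma 1

We use the Jacobian form of Steiner's formula [14]. The divergence of the projection serves as a local dimension, as in [15].

Rescale so that $r=\sqrt{1+\varepsilon^2}$. Let $\pi$ be the Euclidean projection onto $K$, and let $\xi(y)=y-\pi(y)$. Both maps are 1-Lipschitz, and $\pi$ is the gradient of a convex function. So for almost every $y$, the derivative of $\pi$ exists and is symmetric, with eigenvalues $a_1(y),\dots,a_d(y)\in[0,1]$.

For $\tau>0$, the map $\Pi_\tau=\pi+\tau\xi$ is a Lipschitz bijection of $\mathbb R^d$ with inverse $\Pi_{1/\tau}$. It sends $K+B$ onto $K+\tau B$. The area formula gives

$$\phi(\tau)\stackrel{\rm def}{=}|K+\tau B|=\int_{K+B}J_\tau,\qquad J_\tau=\prod_{i=1}^d\big(a_i+\tau(1-a_i)\big).$$

Thus $\phi$ is a polynomial of degree at most $d$ with nonnegative coefficients. It follows that $\ln\mathcal N(K,\tau)$ is a convex nonincreasing function of $\ln\tau$. This holds for every nonempty compact convex set.

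The slope of this function at $\tau=1$ is $\phi'(1)/\phi(1)-d$, which is minus the average of $\sum_ia_i$ over $K+B$. By convexity, it is at most the slope of the chord between $r$ and $R$. Since $\mathcal N(K,R)\le2^d$, that chord has slope at most $-\gamma d$. So the average of $\sum_ia_i$ is at least $\gamma d$. As $\sum_ia_i\le d$, the set

$$E=\Big\{y\in K+B:\ \sum_ia_i(y)\ge\gamma d/2\Big\}$$

has volume at least $\gamma\phi(1)/2$. The inequality $a+s(1-a)\ge s^{1-a}$ gives $J_s\ge s^{d-\gamma d/2}$ on $E$.

For $x\in\mathbb R^d$ define

$$E_x=\{y\in E:\ \|y-x\|\le\varepsilon,\ \langle y-x,\xi(y)\rangle\ge0\},\qquad m(x)=\frac{|E_x|}{|\varepsilon B|}\le1.$$

If $y\in E_x$, then

$$\|x-\pi(y)\|^2=\|\xi(y)-(y-x)\|^2\le1+\varepsilon^2=r^2.\tag{3}$$

In particular, $m$ vanishes outside $K+rB$. For each $y\in E$, the points $x$ with $y\in E_x$ fill at least half of $B(y,\varepsilon)$. Also $\phi(r)\le r^d\phi(1)\le e^{\varepsilon^2d/2}\phi(1)$. By Fubini's theorem,

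$$\int m\ge\frac{|E|}2\ge\frac\gamma4e^{-\varepsilon^2d/2}\phi(r)\ge\frac{2\phi(r)}\Gamma.$$

Therefore $\{m\ge1/\Gamma\}$ has volume at least $\phi(r)/\Gamma$.

Take $x$ in this set and write $K'=K\cap B(x,r)$. For $y\in E_x$, (3) and the Lipschitz property of $\xi$ give

$$\Pi_s(y)-s\xi(x)=\pi(y)+s\big(\xi(y)-\xi(x)\big)\in K'+s\varepsilon B.$$

Hence $|K'+s\varepsilon B|\ge\int_{E_x}J_s\ge s^{d-\gamma d/2}|\varepsilon B|/\Gamma$, that is, $\mathcal N(K',s\varepsilon)\ge s^{-\gamma d/2}/\Gamma$. Since $r/2\le1$, monotonicity of $\mathcal N$ finishes the proof. ∎

### A.2 Estimates on the parameters

Constants hidden in $O_k$ depend only on $k$, and $C_k$ is chosen large after them. Since $T\ge d$, we have $G\le2(T/d)^{1/k}$. So (2) gives

$$d/G\ge(C_k/2)\ln(QT).\tag{4}$$

We have $\ell_1=16L^{k-1}$ and $\ell_2=\ln(2\sqrt G)+256L^{k-1}$. For $j\ge2$ we have $\ell_{j+1}=\ln(2\sqrt G)+16\ell_j/L$. As $\ln G\le\ln T=L^k$, every $\ell_j$ is $O_k(L^k)$. Consequently $\ell_{j+1}=\frac12\ln G+O_k(L^{k-1})$ for $1\le j\le k$. Summing, and using $G^k\le2^kT/d$, we get

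$$\rho\ge\sqrt{d/T}\,\exp\big(-C_k(\ln T)^{1-1/k}\big).\tag{5}$$

By induction $\ell_j\ge2D_j$, so $e^{-D_jd}/\nu_j\ge1$ and rounding up at most doubles it. Let $\bar N_j$ be the total number of children of a node of level $j-1$. By (4), $M\le e^{2d/G}$, so $\bar N_j\le N_jM^G\le N_je^{2d}$. Thus

$$N_j\nu_j\ge e^{-D_jd},\qquad\bar N_j\nu_j\le e^{(3-D_j)d},\qquad D_j\ge8.\tag{6}$$

Put $\gamma_j=D_j/(4\ell_j)$ and $\Gamma=8e^{d/(2G)}/\min_{j\le k}\gamma_j$. We have $\gamma_j\le1$ and $1/\gamma_j=O_k(\ln T)$. So (4) yields

$$16\le2\Gamma\le e^{2d/(3G)}\le e^d.\tag{7}$$

### A.3 Large convex sets reach durable leaves

Fix an epoch $\mathbf g=(g_1,\dots,g_k)$. A node is *current* if it lies on the path from the root to a leaf of epoch $\mathbf g$. A set *hits* a current node $v$ if it meets the plateau of a durable leaf of epoch $\mathbf g$ in the subtree of $v$. The *variables of $v$* are all displacements and coins in that subtree, including $U_v$.

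Let $v$ have level $j$ and parent $u$, and condition on everything except the variables of $v$. For a fixed convex set $K\subset P_u$ we have $K+r_jB\subset B(x_u,2r_{j-1})$. Therefore

$$\mathbb P(K\cap P_v\ne\emptyset)=\nu_j\,\mathcal N(K,r_j).\tag{8}$$

**Lemma 2.** *Under this conditioning, suppose that $v$ is current and that $\mathcal N(K,r_j)>e^{D_jd/2}$. Then*

$$\mathbb P(K\text{ hits }v)\ge\nu_j\,\mathcal N(K,r_j)\times\begin{cases}1/(2\Gamma)&\text{if }j\le k,\\2^{-d}&\text{if }j=k+1.\end{cases}$$

*Proof.* We may assume that $K$ is compact. Otherwise, shrink its closure towards a relative interior point and pass to the limit. We use downward induction on $j$. The case $j=k+1$ follows from (8), because a leaf is durable with probability $2^{-d}$, independently of its position.

Let $j\le k$. Apply Lemma 1 with

$$R=r_{j-1},\quad r=r_j,\quad\gamma=\gamma_j,\quad\varepsilon=G^{-1/2},\quad s=\exp(-4D_{j+1}/\gamma_j).$$

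Its hypothesis holds because $2^d(R/r)^{\gamma d}=2^de^{D_jd/4}\le e^{D_jd/2}$. Moreover, $s\varepsilon r/2=r_{j+1}$. So with probability at least $\nu_j\mathcal N(K,r_j)/\Gamma$ over $x_v$, the set $K'=K\cap P_v$ satisfies

$$\mathcal N(K',r_{j+1})\ge e^{2D_{j+1}d}/\Gamma\ge e^{(2D_{j+1}-1)d}.$$

Fix such an $x_v$. The node $v$ has at least $N_{j+1}$ current children, and $K'$ hits them independently. By induction and (7), it hits each with probability at least $\nu_{j+1}e^{(2D_{j+1}-2)d}$. By (6), these probabilities sum to at least $1$. So $K'$ hits some child with probability at least $1-1/e\ge1/2$. ∎

Apply the lemma to $K=\Theta$ and the current children of the root. Here $\mathcal N(\Theta,r_1)\ge e^{2D_1d}$, so the hitting probabilities sum to at least $e^{(D_1-1)d}\ge d$. Hence

$$\mathbb P(\text{epoch }\mathbf g\text{ has no durable leaf with a nonempty plateau})\le e^{-d}.\tag{9}$$

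### A.4 An auxiliary run

Fix the learner's random seed. Extend its strategy arbitrarily to inconsistent answers, and pad it to exactly $Q$ calls per round. We add calls of two kinds:

- At the end of round $t$, an *evaluation call* puts weight $1$ on $f_t$ alone and constrains $\theta$ to equal $\theta_t$. It supplies the learner's observed reward.
- At the end of round $T$, a *final call* puts weight $1$ on $f_T$ alone and takes $\psi=0$.

There are $n=(Q+1)T+1\le3QT$ calls. Each belongs to a fixed round, and hence to a fixed epoch.

Order $\mathbb R\times\mathbb R^d$ lexicographically by $\succ$. Given a call $(w,\psi)$, let $W_z$ be the sum of the weights of the rounds in which the leaf $z$ is alive. If $P_z\ne\emptyset$, the *score* of $z$ is

$$\max_{p\in P_z,\ \theta\in\Theta}\Big(W_zH\big(1-\|\theta-p\|/\rho\big)-\psi(\theta),\ \theta\Big).$$

The *background score* is $\max_\theta(-\psi(\theta),\theta)$. These lexicographic maxima exist by compactness and semicontinuity. The bumps are disjoint and $W_z\ge0$, so the true oracle's answer is the largest of the background score and the scores of the isolated leaves.

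In the *auxiliary run* we answer differently. A call of epoch $\mathbf g$ receives the largest of the background score and the scores of all leaves of epoch at most $\mathbf g$, isolated or not. If this answer exceeds the background score, the *winner* is the first leaf attaining it, in a fixed order of the leaves. A node is *discovered* when its subtree contains a winner. At most $n$ nodes per level are ever discovered.

For a non-root node $v$, the *run without $v$* is the auxiliary run with the leaves of its subtree deleted. It does not depend on the variables of $v$. Induction on the calls gives the following leave-one-out property, which we use in the manner of the sampling lemma of [16]:

> (∗) As long as $v$ has not been discovered, the auxiliary run and the run without $v$ have the same calls, answers and winners.

**Lemma 3.** *With probability at least $1-8k\Gamma n^2/M$, at no call of the auxiliary run does a leaf of a later epoch have a score above the answer.*

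*Proof.* Fix one of the $n$ calls. Let $\mathbf g$ be its epoch, $A$ its answer, and $W=\sum_sw_s$. Define

$$K=\Big\{p\in\Theta:\ \Big(WH\big(1-\|\theta-p\|/\rho\big)-\psi(\theta),\ \theta\Big)\succ A\ \text{ for some }\theta\in\Theta\Big\}.$$

The first coordinate is jointly concave in $(p,\theta)$. The set $\{y:y\succ A\}$ is convex, and is preserved by increasing the first coordinate. Hence $K$ is convex.

A leaf with $W_z=W$ scores above $A$ exactly when its plateau meets $K$. We have $W_z=W$ for all leaves of later epochs and for the durable leaves of epoch $\mathbf g$. The latter take part in the maximum defining $A$, so $K$ hits no current node.

Let $v$ be a current node of level $j$, with $1\le j\le k$, and let $u$ be its parent. Write

$$q_v=\mathbb P(v\text{ is ever discovered}),\qquad m_v=\mathbb P(K\cap P_v\ne\emptyset),\qquad\mu_u(K)=\nu_j\,\mathcal N(K\cap P_u,r_j)\le1,$$

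and define $m_u$ in the same way. Put $\beta_j=\nu_je^{D_jd/2}$. By (6), $\bar N_j\beta_j\le e^{-d}$.

Let $K^{-v}$ be the set associated with the same call in the run without $v$. By (∗), it equals $K$ unless $v$ is discovered. In particular, if $K^{-v}$ hits $v$, then $v$ is discovered.

Condition on everything except the variables of $v$. If $\mu_u(K^{-v})>\beta_j$, apply Lemma 2 to $K^{-v}\cap P_u$. Otherwise, $\mu_u(K^{-v})$ is at most $\beta_j$ times the indicator that $K^{-v}$ meets $P_u$. Taking expectations gives

$$\mathbb E\mu_u(K^{-v})\le2\Gamma q_v+\beta_j(m_u+q_v).$$

By (8) and (∗), both $m_v$ and $\mathbb E\mu_u(K)$ are at most $\mathbb E\mu_u(K^{-v})+q_v$. Therefore

$$\max\{m_v,\ \mathbb E\mu_u(K)\}\le3\Gamma q_v+\beta_jm_u.\tag{10}$$

Let $S_j$ be the sum of the left side of (10) over the current nodes $v$ of level $j$, and let $S_0=1$. The $q_v$ of one level sum to at most $n$, so $S_j\le3\Gamma n+e^{-d}S_{j-1}$. By induction, $S_j\le4\Gamma n$.

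Every leaf of a later epoch descends from a node $v'$ of some level $j\le k$ whose parent $u$ is current and whose generation exceeds $g_j$. The variables of $v'$ have not been used up to the present call. So (8) gives $\mathbb P(K\cap P_{v'}\ne\emptyset)=\mathbb E\mu_u(K)$. For each $u$, the number of such children $v'$ is at most $2/M$ times the number of its current children. Hence $K$ meets the plateau of a later leaf with probability at most

$$\frac2M\sum_{j=1}^kS_j\le\frac{8k\Gamma n}M.$$

A union bound over the calls finishes the proof. ∎

**Lemma 4.** *With probability at least $1-2(k+1)ne^{-d}$, every winner is isolated.*

*Proof.* Suppose that the plateau of a winner is within $2\rho$ of the plateau of another leaf. Their paths split into siblings $v,v'$ at some level $j$, and

$$\|x_v-x_{v'}\|\le2r_j+2\rho\le4r_j.$$

At least one of the two is discovered, and a single call cannot discover both. Name them so that $v$ is discovered first. By (∗), $v$ is also discovered in the run without $v'$.

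For any node $v'$ of level $j$, let $Y_{v'}$ be the number of its siblings discovered in the run without $v'$. These siblings and their positions are independent of $U_{v'}$. So $x_{v'}$ lies within $4r_j$ of one of their centers with probability at most $4^d\nu_j\,\mathbb EY_{v'}$.

We claim that $\sum_{v'}Y_{v'}\le2n\bar N_j$, where the sum runs over level $j$. The discovered nodes $v'$ contribute at most $n\bar N_j$. For the others, (∗) shows that $Y_{v'}$ counts siblings discovered in the auxiliary run itself, so they also contribute at most $n\bar N_j$.

By (6), level $j$ therefore accounts for probability at most $2n4^d\nu_j\bar N_j\le2ne^{-d}$. Sum over the $k+1$ levels. ∎

### A.5 The regret

Let $\mathcal E$ be the event that the conclusions of Lemmas 3 and 4 hold and that the epoch of round $T$ has a durable leaf with a nonempty plateau. By (4), (7) and (9),

$$\mathbb P(\mathcal E^c)\le(6k+3)\,n^2e^{-d/(3G)}\le9(6k+3)(QT)^{2-C_k/6}\le\frac18$$

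when $C_k$ is large enough.

On $\mathcal E$, each auxiliary answer is at least the score of every leaf, and it is attained by the background or by an isolated leaf. It is therefore the true answer. By induction on the calls, the true and auxiliary runs coincide on $\mathcal E$.

*The comparator.* On $\mathcal E$, the final call has value $H$, so its winner is isolated and alive in round $T$. Any point of its plateau earns $H$ in every round. Thus $\mathbb E\max_\theta F_T(\theta)\ge\frac78HT$.

*The learner.* In the true run, condition on all positions and on the coins of the rounds before $t$. This determines $\theta_t$ and the set of isolated leaves. At most one isolated leaf $z$ has a bump that is positive at $\theta_t$. If its epoch is the present one or an earlier one, it is alive in round $t$ with conditional probability at most $1/2$.

If its epoch is later, then $\mathcal E$ fails. Indeed, the evaluation call would have a positive value. On $\mathcal E$ it would then have an isolated winner other than $z$ whose bump is positive at $\theta_t$, which contradicts disjointness. Hence

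$$\mathbb Ef_t(\theta_t)\le\frac H2+H\,\mathbb P(\mathcal E^c)\le\frac58H.$$

Subtracting gives $\mathbb E\max_\theta R_T(\theta)\ge HT/4$ for every seed. Averaging over the seed, we find a fixed reward sequence with

$$\sup_\theta\mathbb ER_T(\theta)\ge\frac{HT}4=\frac14\min\{T,\lambda\rho T\}.$$

Inequality (5) completes the proof. ∎

## B Proof of Proposition 1 (upper bound)

We combine the stability argument of [5, 6] with Gaussian smoothing, as used for linear rewards in [17]. Draw $\sigma\sim N(0,a^2I)$ once, and let $\theta_t$ be the oracle's maximizer of $F_{t-1}+\langle\sigma,\cdot\rangle$. The be-the-leader inequality [5] states that, for all $\theta$,

$$\langle\sigma,\theta_1\rangle+\sum_{t=1}^Tf_t(\theta_{t+1})\ge\langle\sigma,\theta\rangle+F_T(\theta).$$

With $\Delta_t=\theta_{t+1}-\theta_t$, it follows that

$$\mathbb ER_T(\theta)\le a\sqrt d+\lambda\sum_{t=1}^T\mathbb E\|\Delta_t\|.$$

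Fix $t$ and let $\Phi(y)=\max_\theta\big(F_{t-1}(\theta)+\langle y,\theta\rangle\big)$. Optimality of $\theta_{t+1}$ and the Lipschitz property of $f_t$ give

$$F_{t-1}(\theta_{t+1})+\langle\sigma,\theta_{t+1}\rangle\ge\Phi(\sigma)-\lambda\|\Delta_t\|.$$

Let $\zeta\sim N(0,\lambda^2I)$ be independent of $\sigma$. Testing the two points $\theta_t$ and $\theta_{t+1}$ shows that

$$\Phi(\sigma+\zeta)\ge\Phi(\sigma)+\langle\zeta,\theta_t\rangle+\big(\langle\zeta,\Delta_t\rangle-\lambda\|\Delta_t\|\big)_+.$$

A standard normal variable $Z$ satisfies $\mathbb E(Z-1)_+>0.08$. The function $\Phi$ is 1-Lipschitz, and $\sigma+\zeta$ has the law of $\sqrt{1+\lambda^2/a^2}\,\sigma$. Therefore

$$0.08\,\lambda\,\mathbb E\|\Delta_t\|\le\mathbb E\Phi(\sigma+\zeta)-\mathbb E\Phi(\sigma)\le\big(\sqrt{a^2+\lambda^2}-a\big)\sqrt d\le\frac{\lambda^2\sqrt d}{2a}.$$

The choice $a=\frac52\lambda\sqrt T$ gives $\mathbb ER_T(\theta)\le5\lambda\sqrt{dT}$. The bound $T$ holds because the rewards lie in $[0,1]$. ∎
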